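\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\pa}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\eqdef}{\overset{\textrm{def.}}{=}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
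\newtheorem{Cor}[The]{Corollary}
\newtheorem{Def}[The]{Definition}
\numberwithin{equation}{section}

\title{Adaptive Multilevel Splitting with Exponentially Many Clones as a Beam Search:\\
Apparent Bias and Apparent Variance at Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm is studied for a diffusion with small noise $\eps$ and $N=\e^{(\alpha+o(1))/\eps}$ clones, for any $\alpha>0$. The noise is assumed transverse to the level sets of the importance function, and the dynamics has no trap. The AMS estimator is unbiased, but a typical run may be too small by an exponential factor. The main result describes this factor. Up to an arbitrarily small change of $\alpha$, the estimated cost of each level is the least action among the trajectories that never lag behind the estimated cost by more than $\alpha$. This self-consistent problem has a unique solution, which is the limit in probability unless a tie occurs. For an elliptic diffusion started from a point, with a drift that decreases the importance function, ties are excluded for almost every $\alpha$ after an arbitrarily small perturbation of the noise amplitude. The single-run variance estimator is shown to measure the loss function of C\'erou, Martel and Rousset restricted to the same trajectories. Finally, the exponent of the bias can be an essentially arbitrary step function of $\alpha$: more clones can turn a correct exponent into a wrong one while the estimated variance stays exponentially small.
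\end{abstract}

\tableofcontents

\section{Introduction}

Consider a diffusion $\pa X^\eps$ with noise of variance $\eps$, a reference set $A$, a target set $B$, and the exponentially small probability $p^\eps$ of reaching $B$ before $A$. The Adaptive Multilevel Splitting (AMS) algorithm \cite{CG} estimates $p^\eps$ with $N$ clones of the process, ranked by the maximum of an \emph{importance function} $\xi$ along their trajectories. The worst clone is repeatedly replaced by a branch of another one. We normalise $\xi$ so that the process starts on $\{\xi=0\}$ and $B=\{\xi\geq1\}$. One run gives an unbiased estimator $p^N_l$ of the probability $p^\eps_l$ of reaching each level $l\in[0,1]$. \medskip

C\'erou, Martel and Rousset \cite{CMR} quantified the effect of a poor importance function on the variance. Letting first $N\to+\infty$ and then $\eps\to0$, they proved that
\begin{equation}\label{eq:cmr}
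\lim_{\eps\to0}\eps\log\Big[\lim_{N\to+\infty}N\,\Var\big(p^N_1/p^\eps\big)\Big]=\sup_l\Loss(l),
\end{equation}
where the \emph{loss function} is explicit in terms of the quasi-potential. Their discussion points to two questions that \eqref{eq:cmr} cannot answer.

\begin{enumerate}[i)]
\item What does a run return when $N$ is too small for the central limit theorem? Simulations show a severe underestimation, called \emph{apparent bias} \cite{GHSZ,BGGLR}, whose size is not visible in the variance \cite[Section~4.2]{CMR}.
\item Can the loss be read from the genealogy of one run, so that a poor importance function can be detected and improved \cite[Section~4.6]{CMR}?
\end{enumerate}

We answer both questions on the logarithmic scale, in the joint regime
\begin{equation}\label{eq:regime}
\eps\to0,\qquad \eps\log N\to\alpha\in\,]0,+\infty[ .
\end{equation}
The exponent $\alpha$ is arbitrary, so this covers every budget that is a positive power of the budget $1/p^\eps$ of crude Monte Carlo. Fixed and sub-exponential $N$ are not treated. We assume that the noise is transverse to the level sets of $\xi$ and that there is no trap between $A$ and $B$. No relation between $\xi$ and the optimal trajectories is required. \medskip

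The answer can be guessed as follows. Write $p^N_l=\e^{-v(l)/\eps}$, and call $v$ the \emph{estimated cost}. Let $I_t(\pa x)$ be the action of a trajectory $\pa x$ up to time $t$, and $\xi^\ast_t$ the highest level it has reached by then. At that level, the number of clones that follow $\pa x$ should be about
\[
\exp\big[(\alpha+v(\xi^\ast_t)-I_t(\pa x))/\eps\big].
\]
If this number ever falls below one, the trajectory is lost for good, however cheap its continuation may be. So the algorithm should only see the trajectories whose \emph{lag}
\[
\Lag_v(\pa x)\eqdef\sup_t\big[I_t(\pa x)-v(\xi^\ast_t)\big]
\]
is at most $\alpha$. Since the total number of clones stays equal to $N$, this suggests
\begin{equation}\label{eq:beam}
v(l)=\min\big\{I(\pa x)\ :\ \pa x\text{ reaches level }l\text{ before }A,\ \ \Lag_v(\pa x)\leq\alpha\big\}.
\end{equation}
The unknown $v$ appears on both sides. Equation \eqref{eq:beam} describes a \emph{beam search} of width $\alpha$ for the least action: trajectories are extended level by level, and are dropped when they trail the current leader by more than $\alpha$. \medskip

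Our results are the following.
\begin{itemize}
\item With probability tending to one, the estimated cost satisfies \eqref{eq:beam} up to arbitrarily small changes of $\alpha$ and of the value (Theorem~\ref{th:main}). The equation has a unique solution $v_\alpha$. If replacing $\Lag\leq\alpha$ by $\Lag<\alpha$ does not change the value, we call $\alpha$ \emph{regular}. In that case $-\eps\log p^N_l\to v_\alpha(l)$ in probability, and the clones concentrate on the minimisers of \eqref{eq:beam} (Corollary~\ref{cor:regular}).

\item Regularity is generic for elliptic diffusions started from a point whose drift decreases $\xi$. It holds for almost every $\alpha$ after an arbitrarily small random perturbation of the noise amplitude (Theorem~\ref{th:generic}).

\item The genealogical estimator of the variance obeys the formula \eqref{eq:cmr} with all costs restricted to the beam (Theorem~\ref{th:main}). For regular $\alpha$, an exponentially small estimated variance certifies that the run has found a \emph{local} minimum of the action.

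\item It does not certify a global one, and the bias need not decrease with $N$. There are planar elliptic diffusions, with a random initial point, for which the exponent of the bias is any prescribed non-negative step function of $\alpha$ with bounded support. On each step the estimated variance is exponentially small (Theorem~\ref{th:example}).
\end{itemize}

Section~\ref{sec:notations} collects notations. Section~\ref{sec:framework} gives the framework and states the results. Section~\ref{sec:insights} relates them to the loss function, to practice and to earlier work. The proofs are in Section~\ref{sec:proofs}.

\section{Summary of notations}\label{sec:notations}

We set $A=\{\xi\leq-1\}$ and $B=\{\xi\geq1\}$. The first hitting time of $\{\xi\geq l\}$ is $\tau_l$, and that of $A$ is $\tau_A$. \medskip

A trajectory is a continuous map $\pa x:[0,T]\to\R^d$ with its own duration $T\geq0$. Its running level is $\xi^\ast_t=\max_{s\leq t}\xi(\pa x_s)$. For $l\in[0,1]$,
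\[
\cP_l\eqdef\big\{\pa x\ :\ \xi(\pa x_0)=0,\ \ -1\leq\xi(\pa x_t)\leq l\text{ on }[0,T],\ \ \xi(\pa x_T)=l\big\},
\]
and $\cP=\bigcup_l\cP_l$. The distance between trajectories of durations $T$ and $T'$ is $|T-T'|+\sup_t|\pa x_{t\wedge T}-\pa x'_{t\wedge T'}|$. The \emph{truncation at level $l$} of $\pa x$ is its restriction to $[0,\tau_l]$. The action up to time $t$ is $I_t(\pa x)$, the total action is $I(\pa x)=I_T(\pa x)$, and $I_{[s,t]}(\pa x)$ is the action spent on $[s,t]$. \medskip

For a non-decreasing $v:[0,1]\to\R_+$, a real $a$, and trajectories of finite action, we define
\begin{align}
\Lag_v(\pa x)&\eqdef\sup_{0\leq t\leq T}\big[I_t(\pa x)-v(\xi^\ast_t)\big],\label{eq:lag}\\
\cT_av(l)&\eqdef\inf\big\{I(\pa x):\ \pa x\in\cP_l,\ \Lag_v(\pa x)\leq a\big\},\label{eq:T}\\
\Loss_a(v)&\eqdef\sup\big\{\Lag_v(\pa x)-2\big(I(\pa x)-v(1)\big):\ \pa x\in\cP_1,\ \Lag_v(\pa x)\leq a\big\},\label{eq:L}
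\end{align}
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. We write $\cT_{a-}v$ for \eqref{eq:T} with the strict constraint $\Lag_v<a$. By truncation, $\cT_av$ is non-decreasing in $l$. Note also that
\begin{equation}\label{eq:laglip}
|\Lag_v-\Lag_w|\leq\|v-w\|_\infty .
\end{equation}
The true cost of level $l$ is $u(l)=\inf_{\cP_l}I$. \medskip

The abbreviation \emph{w.h.p.}\ means with probability tending to one in the regime \eqref{eq:regime}.

\section{Framework and results}\label{sec:framework}

\subsection{The small noise diffusion}

The process solves in $\R^d$
\[
\dd\pa X^\eps_t=b(\pa X^\eps_t)\,\dd t+\sqrt\eps\,\sigma(\pa X^\eps_t)\,\dd W_t .
\]
Its initial condition lies in a fixed compact subset of $\{\xi=0\}$ and satisfies a large deviations principle (LDP) with rate function $J$. This includes a deterministic starting point. The action is
\[
I_t(\pa x)=J(\pa x_0)+\int_0^tL(\pa x_s,\dot{\pa x}_s)\,\dd s,\qquad
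L(y,\dot y)=\inf\big\{\tfrac12|r|^2:\ b(y)+\sigma(y)r=\dot y\big\},
\]
and is infinite if $\pa x$ is not absolutely continuous. We use the Freidlin--Wentzell theorem in the following form \cite[Section~5.6]{DZ}. For bounded Lipschitz coefficients, the process started from $y$ satisfies an LDP in $C([0,T],\R^d)$ with good rate function $I_{[0,T]}$, and both bounds persist when the starting point tends to $y$ as $\eps\to0$. Consequently $\pa X^\eps$ satisfies an LDP with good rate function $I_T$.

\subsection{The algorithm and its estimators}\label{sec:algo}

We consider the last particle version of AMS. It starts from $N$ independent copies of $\pa X^\eps$, stopped on $A\cup B$ and labelled $1,\dots,N$. The score of a clone is the maximum of $\xi$ along its trajectory. In one iteration, the clone with the lowest score $\ell$ is killed. One of the $N-1$ others is chosen uniformly, its truncation at level $\ell$ is copied \emph{together with its label}, and the copy is continued independently until $A\cup B$. The run ends when all clones reach $B$. \medskip

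Let $n_l$ be the number of iterations needed for all clones to reach level $l$. The \emph{clones at level $l$} are the truncations at $l$ of the $N$ clones present at that stage. We set
\[
p^N_l=(1-1/N)^{n_l},\qquad v^\eps(l)=-\eps\log p^N_l .
\]
The measure $\gamma^N_l$ on $\cP_l$ gives mass $p^N_l/N$ to each clone at level $l$, and $\gamma^{N,i}_l$ is the part carried by the label $i$. Finally,
\[
S^N\eqdef\sum_{i=1}^N\big(\gamma^{N,i}_1(\cP_1)/p^N_1\big)^2\ \in[1/N,1]
\]
is the probability that two final clones drawn with replacement have the same initial ancestor. Up to centring, this is the statistic used in \cite{CL,LW} to estimate the relative variance from a single run. The empirical counterpart of \eqref{eq:cmr} is therefore $\eps\log(NS^N)$. \medskip

We rely on two known facts, valid under Assumption~\ref{ass:coef} below. First, ties between scores below $1$ have probability zero, and the run ends after finitely many iterations \cite[Lemma~2.3 and Proposition~2.5]{CDGR}. Second, the algorithm has a \emph{Markov property in the level} \cite[Section~3]{CDGR}, \cite{BGGLR}. Let $\ell$ be a fixed level or the level of a given iteration, and let $\cF_\ell$ be generated by the history of the run with all trajectories truncated at $\ell$. Given $\cF_\ell$, the continuations of the living clones beyond $\tau_\ell$ are independent and follow the dynamics of $\pa X^\eps$.

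\subsection{Assumptions and first consequences}

\begin{Ass}\label{ass:coef}
The functions $b$, $\sigma$ and $\xi$ are $C^2$ with bounded first and second derivatives, $b$ and $\sigma$ are bounded, and $|\sigma^T\nabla\xi|$ is bounded away from $0$ on $\{|\xi|\leq2\}$.
\end{Ass}

\begin{Ass}\label{ass:time}
For each $K$ there is $T_K$ such that $I_{T_K}(\pa x)>K$ whenever $\pa x$ stays in $\{|\xi|\leq1\}$ on $[0,T_K]$.
\end{Ass}

Both are in force throughout. Assumption~\ref{ass:coef} allows degenerate noise. Assumption~\ref{ass:time} plays the role of Assumption~4 in \cite{CMR}; in particular it rules out accessible equilibria between $A$ and $B$. It holds if $b\cdot\nabla\xi\leq-c<0$ on $\{|\xi|\leq1\}$, since then $-1\leq\xi(\pa x_T)\leq-cT+C\sqrt{T\,I_T(\pa x)}$.

\begin{Lem}\label{lem:compact}
The sets $\{\pa x\in\cP:I(\pa x)\leq K\}$ are compact, and $\Lag_v$ is lower semi-continuous on them when $v$ is continuous. For such $v$, the infimum $\cT_av(l)$ is attained when finite, and is right-continuous in $a$.
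\end{Lem}

\begin{proof}
Durations are at most $T_K$. Extend the trajectories to $[0,T_K]$ by the flow of $b$, which costs nothing, and use that $I_{T_K}$ is good. For $t=0$ or $t<T$, the map $I_t-v(\xi^\ast_t)$ is lower semi-continuous at $\pa x$, and these times suffice in \eqref{eq:lag}. The last claims follow by compactness.
\end{proof}

\begin{Lem}\label{lem:steer}
There is a constant $\Lambda>0$ such that the following holds.
\begin{enumerate}[a)]
\item From any point, and within $\{|\xi|\leq2\}$, there is a trajectory along which $\xi$ increases at unit speed, with action at most $\Lambda$ per unit time. We call it a \emph{climb}.
\item If $0\leq\xi(y)=l<l'\leq1$ and $\eps$ is small, then $\P_y(\tau_{l'}<\tau_A)\geq\frac12\e^{-\Lambda(l'-l)/\eps}$.
\item Let $\pa x$ have finite action on $[s,T]$ and stay in $\{|\xi|\leq1\}$. Let $y^n\to\pa x_s$, and let $\zeta^n\to\xi\circ\pa x$ in $H^1([s,T])$ with $\zeta^n_s=\xi(y^n)$. For large $n$ there are trajectories $\pa x^n$ starting from $y^n$, with $\xi\circ\pa x^n=\zeta^n$, such that $\pa x^n\to\pa x$ and $I_{[s,t]}(\pa x^n)\leq I_{[s,t]}(\pa x)+o(1)$, uniformly in $t$.
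\end{enumerate}
\end{Lem}

\begin{proof}
Let $\nu=\sigma^T\nabla\xi/|\sigma^T\nabla\xi|^2$. For a), use the bounded control $r=(1-\nabla\xi\cdot b)\nu$.

For b), take $\Lambda$ so large that $\e^{\Lambda\xi(\pa X^\eps_t)/\eps}$ is a submartingale in $\{|\xi|\leq1\}$ for $\eps\leq1$. Optional stopping gives $\e^{\Lambda l/\eps}\leq\e^{\Lambda l'/\eps}\,\P_y(\tau_{l'}<\tau_A)+\e^{-\Lambda/\eps}$.

For c), let $r$ be the control of least norm of $\pa x$, and define $\pa x^n$ by the feedback
\[
r^n=r+\big[\dot\zeta^n-\nabla\xi(\pa x^n)\cdot(b(\pa x^n)+\sigma(\pa x^n)r)\big]\,\nu(\pa x^n).
\]
Then $\xi\circ\pa x^n=\zeta^n$. The resulting differential equation has Lipschitz constant $C(1+|r|+|\dot\zeta^n|)$, whose integral is bounded, and $\pa x$ solves it for the profile $\xi\circ\pa x$. Gr\"onwall's lemma gives $\pa x^n\to\pa x$ uniformly, hence $r^n\to r$ in $L^2$.
\end{proof}

Together with the LDP, these lemmas give the classical limit $-\eps\log p^\eps\to u(1)$. Let $\cV$ be the compact set of non-decreasing $\Lambda$-Lipschitz functions on $[0,1]$ that vanish at $0$. By a), $u\in\cV$.

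\begin{Lem}[The beam equation]\label{lem:fixed}
For each $\alpha>0$, the equation $v=\cT_\alpha v$ has a unique solution $v_\alpha$ in $\cV$, and uniqueness also holds on each interval $[0,l]$. If $\cT_{\alpha-}v_\alpha=v_\alpha$, then $v_\alpha$ is the only $w\in\cV$ such that
\begin{equation}\label{eq:relaxed}
\cT_\alpha w\leq w\leq\cT_{\alpha-}w .
\end{equation}
\end{Lem}

\begin{proof}
The constraint acts with a delay. Let $h=\alpha/(2\Lambda)$, let $v,w\in\cV$ agree on $[0,l']$, and put $c=v(l')+\alpha$. A trajectory with $I(\pa x)<c$ satisfies $I_t-v(\xi^\ast_t)<\alpha$ whenever $\xi^\ast_t\geq l'$, and the same holds for $w$. Hence
\begin{equation}\label{eq:delay}
c\wedge\cT_\alpha v=c\wedge\cT_\alpha w,\qquad c\wedge\cT_{\alpha-}v=c\wedge\cT_{\alpha-}w .
\end{equation}
Since $v<c$ on $[l',l'+h]$, both uniqueness statements follow by induction in steps of length $h$.

For existence, the equation holds at $l=0$ because $\min J=0$. Suppose that it is solved on $[0,l']$. Let $w$ be this solution extended by a constant, and set $v=w$ on $[0,l']$ and $v=\cT_\alpha w$ on $[l',l'+h]$. Then $v$ is non-decreasing. Appending a climb to a minimiser for level $l'$ keeps the action below $c$, so $v(l)\leq v(l')+\Lambda(l-l')$. Doing the same from a minimiser for any level of $[l',l'+h]$ shows that $v$ is $\Lambda$-Lipschitz. By \eqref{eq:delay}, $v=\cT_\alpha v$ on $[0,l'+h]$.
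\end{proof}

\begin{Def}
The exponent $\alpha$ is \emph{regular} if $\cT_{\alpha-}v_\alpha=v_\alpha$. Otherwise we say that a \emph{tie} occurs.
\end{Def}

\subsection{Main results}

The first theorem holds for every $\alpha$. Its two bounds differ in the same way as the bounds of an LDP for closed and open sets.

\begin{The}[One run of AMS]\label{th:main}
Let Assumptions~\ref{ass:coef} and~\ref{ass:time} hold, and let $\eps\log N\to\alpha\in\,]0,+\infty[$. For every $\delta>0$, w.h.p.,
\begin{equation}\label{eq:main1}
\cT_{\alpha+\delta}v^\eps(l)-\delta\ \leq\ v^\eps(l)\ \leq\ \cT_{\alpha-\delta}v^\eps(l)+\delta\qquad\text{for all }l\in[0,1],
\end{equation}
and
\begin{equation}\label{eq:main2}
\Loss_{\alpha-\delta}(v^\eps)-\delta\ \leq\ \eps\log(NS^N)\ \leq\ \Loss_{\alpha+\delta}(v^\eps)+\delta .
\end{equation}
Moreover, the uniform distance from $v^\eps$ to the set of $w\in\cV$ satisfying \eqref{eq:relaxed} tends to $0$ in probability.
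\end{The}

\begin{Cor}[Apparent bias and apparent variance]\label{cor:regular}
Assume in addition that $\alpha$ is regular. Then the following holds, with limits in probability.
\begin{enumerate}[1)]
\item $v^\eps\to v_\alpha$ uniformly. In particular, $\eps\log(p^N_1/p^\eps)\to u(1)-v_\alpha(1)\leq0$.
\item The proportion of final clones lying in any given neighbourhood of the set of minimisers of $\cT_\alpha v_\alpha(1)$ tends to $1$.
\item The bounds \eqref{eq:main2} hold with $v_\alpha$ in place of $v^\eps$.
\item Either $\eps\log S^N\to0$, or $v_\alpha(1)$ is the action of a local minimiser of $I$ on $\cP_1$.
\end{enumerate}
\end{Cor}

To show that ties are exceptional, we perturb the noise amplitude. Fix $\kappa\in\,]0,1]$, as small as desired. Choose smooth functions $\chi_n\geq0$ with $\sum_n\|\chi_n\|_{C^2}\leq\kappa$, whose zero sets enumerate the finite unions of closed balls with rational centres and radii. Let $(\omega_n)$ be independent and uniform on $[0,1]$, and put $\rho=1+\sum_n\omega_n\chi_n$.

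\begin{The}[Regularity is generic]\label{th:generic}
Let Assumption~\ref{ass:coef} hold. Assume that the starting point is deterministic, that $\sigma\sigma^T$ is uniformly elliptic, and that $b\cdot\nabla\xi\leq-c<0$ on $\{|\xi|\leq1\}$. Then, almost surely, Lebesgue almost every $\alpha>0$ is regular for the diffusion with coefficients $(b,\sigma/\sqrt\rho)$.
\end{The}

Enlarging $\alpha$ relaxes the constraint in \eqref{eq:beam}. But it may also let in a new leader, which lowers $v$ and tightens the constraint at later levels. The second effect can win.

\begin{The}[More clones can be worse]\label{th:example}
Let $0=\alpha_0<\alpha_1<\dots<\alpha_n$ and $\beta_0,\dots,\beta_{n-1}\geq0$. There is a uniformly elliptic diffusion in $\R^2$, started uniformly on $n+1$ points, and a linear $\xi$, which satisfy Assumptions~\ref{ass:coef} and~\ref{ass:time} and have the following property. If $\eps\log N\to\alpha\in\,]\alpha_i,\alpha_{i+1}[$ with $i<n$, then in probability
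\[
\eps\log(p^N_1/p^\eps)\to-\beta_i,\qquad \eps\log S^N\to\alpha_i-\alpha<0 .
\]
If $\alpha>\alpha_n$, then $\eps\log(p^N_1/p^\eps)\to0$.
\end{The}

This also shows that regularity cannot be dropped from Corollary~\ref{cor:regular}. Take $\beta_0\neq\beta_1$ and let $\eps\log N$ tend to $\alpha_1$ slowly enough, from below or from above. Both limits are then obtained.

\section{Interpretation and insights}\label{sec:insights}

\subsection{The loss function as a lag}\label{sec:loss}

Take a deterministic starting point $x_0$. With the quasi-potential $U$, and its version $U^{(l)}$ constrained to $\{\xi\leq l\}$, the loss function of \cite{CMR} reads
\[
\Loss(l)=2u(1)-u(l)-\inf_{\{\xi=l\}}\big[U^{(l)}(x_0,\cdot)+2U(\cdot,B)\big].
\]
For $\pa x\in\cP_1$, the supremum in $\Lag_u(\pa x)$ is attained at a time $t$ with $\xi(\pa x_t)=\xi^\ast_t$, because $I_t$ is non-decreasing. Calling this level $l$,
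\[
\Lag_u(\pa x)-2\big(I(\pa x)-u(1)\big)=2u(1)-u(l)-I_t(\pa x)-2I_{[t,T]}(\pa x).
\]
Optimising the two pieces of the trajectory gives $\sup_l\Loss(l)=\Loss_\infty(u)$. So \eqref{eq:main2} is the formula of \cite{CMR} with two changes: the true cost is replaced by the estimated one, and only trajectories in the beam compete. \medskip

When a minimiser $\pa x_\ast$ of $I$ on $\cP_1$ crosses each level once, $\Lag_u(\pa x_\ast)$ is the maximum of what \cite{CMR} calls the underestimation part of the loss. Every solution $w$ of \eqref{eq:relaxed} satisfies $w\geq u$, hence $\Lag_w\leq\Lag_u$. For any initial condition, Theorem~\ref{th:main} therefore gives
\begin{equation}\label{eq:suff}
\alpha>\Lag_u(\pa x_\ast)\quad\Longrightarrow\quad v^\eps(1)\to u(1)\text{ in probability.}
\end{equation}
Theorem~\ref{th:example} shows that the behaviour below this value is essentially arbitrary.

\subsection{A solvable model}\label{sec:solvable}

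In $\R^2$, take $\xi(y,z)=y$ and
\begin{equation}\label{eq:model}
\dd Y_t=-\tfrac12g(Y_t,Z_t)\,\dd t+\sqrt\eps\,\dd W^1_t,\qquad \dd Z_t=\varsigma\sqrt\eps\,\dd W^2_t,
\end{equation}
with $g$ smooth and bounded away from $0$. Suppose first that $\varsigma=0$, so that $z$ is a frozen variable ignored by $\xi$. Put $H(l,z)=J(z)+\int_0^lg(y,z)\,\dd y$. Since $\frac12(\dot y+g/2)^2\geq g\,(\dot y)_+$,
\begin{equation}\label{eq:excess}
t\mapsto I_t-H(\xi^\ast_t,z)\ \text{ is non-negative and non-decreasing,}
\end{equation}
and it vanishes along $\dot y=g/2$. The problems \eqref{eq:T} and \eqref{eq:L} thus reduce to optimising over $z$, with action $H(l,z)$ and lag $\max_{l'\leq l}[H(l',z)-v(l')]$. \medskip

For instance, let $J(z)=z^2/2$ and $g=3-z$ for $z\in[0,2]$, and put $r=\sqrt{2\alpha}$. The constraint at level $0$ is $z\leq r$. Substitution shows that $v_\alpha(l)=H(l,l\wedge r)$ and that every $\alpha$ is regular. Corollary~\ref{cor:regular} gives
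\[
\eps\log\frac{p^N_1}{p^\eps}\to-\tfrac12(1-r)_+^2,\qquad
\eps\log(NS^N)\to\begin{cases}\alpha&\text{if }r\leq1,\\ 1-\frac12(2-r)_+^2&\text{if }r\geq1.\end{cases}
\]
Here $\Loss_\infty(u)=1$. The exponent of the probability is correct from $\alpha=1/2$ on, and that of the variance only from $\alpha=2$ on. This is the familiar phase diagram of the random energy model \cite{Derrida}.

\subsection{Practical consequences}

\begin{itemize}
\item \emph{Stability in $N$ does not prove convergence.} In Theorem~\ref{th:example}, the estimated exponent is constant over exponentially wide ranges of $N$. With $\beta_0=0<\beta_1$, it is correct on the first range and wrong on the second.

\item \emph{The genealogy detects one kind of failure.} For regular $\alpha$, if the returned exponent is not a local minimum value of the action, then the effective number of ancestors $1/S^N$ is sub-exponential, although $N$ is exponential. This is item 4) of Corollary~\ref{cor:regular}.

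\item \emph{Minimising the estimated variance can stop too early.} It is suggested in \cite[Section~4.6]{CMR} to tune $\xi$ by minimising a single-run estimate of the loss. In Theorem~\ref{th:example} with $i=0$, the estimate $\eps\log(NS^N)$ already tends to its least possible value $0$, while the bias exponent $\beta_0$ is arbitrary.
\end{itemize}

\subsection{Comparison to previous work}

The closest work is \cite{CMR}, from which we take the setting and the loss function. It builds on the central limit theorem of \cite{CDGR}, and so describes $N\to+\infty$ at fixed noise. For splitting with prescribed offspring numbers, Glasserman, Heidelberger, Shahabuddin and Zajic \cite{GHSZ} related inefficiency and apparent bias to a mismatch between the optimal trajectories to intermediate and final levels. Dean and Dupuis \cite{DD} analysed the second moment of such schemes through sub-solutions. Large deviations results with a fixed population are given in \cite{CD} in dimension one, and in \cite{Brehier} in an idealised setting. The dependence of AMS on the importance function is studied numerically in \cite{RS,BGGLR}. For importance sampling, Chatterjee and Diaconis \cite{CDi} showed that typical behaviour and variance are governed by different sample sizes. \medskip

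The principle that a trajectory is populated only if its expected population never falls below one comes from branching processes. See \cite{BBHHR} for branching Brownian motion, and \cite{CMMT} for state-constrained Hamilton--Jacobi limits of population models. In those works the growth rates are prescribed. For AMS the growth rate is the unknown $v$ itself. This feedback causes the lack of monotonicity in $\alpha$, and it is the reason why ties cannot be excluded by simply discarding countably many values of $\alpha$. That a wider beam can give a worse answer is known in heuristic search \cite{LLHR}. Finally, Lemma~\ref{lem:moment} below is a conditional, finite $N$ form of the bound $2p(1-p)$ on the asymptotic variance in \cite[Corollary~2.10]{CDGR}.

\section{Large deviations estimates and proofs}\label{sec:proofs}

\subsection{A moment bound for finitely many clones}

Fix $0\leq l<l'\leq1$, and a measurable function $f$, with values in $[0,1]$, of a labelled trajectory of $\cP_{l'}$. For a labelled trajectory of $\cP_l$, let $Qf$ be the expected value of $f$ after continuing it up to $\tau_{l'}$, with value $0$ if $A$ is reached first.

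\begin{Lem}\label{lem:moment}
For every $N\geq2$,
\[
\E\big[\gamma^N_{l'}(f)\mid\cF_l\big]=\gamma^N_l(Qf),\qquad
\Var\big[\gamma^N_{l'}(f)\mid\cF_l\big]\leq\frac{2p^N_l}{N}\,\gamma^N_l(Qf).
\]
\end{Lem}

\begin{proof}
After $k$ iterations, let $w=(1-1/N)^k/N$. Let $f_n$ be the value of $f$ on clone $n$, or $0$ if this clone does not reach $l'$. Set
\[
M=w\sum_nf_n,\qquad Y=w^2\Big(\sum_{n\neq m}f_nf_m+2\sum_nf_n\Big)\geq M^2 .
\]
Consider an iteration at a level $\ell\in[l,l'[$. Condition on the history truncated at $\ell$, before the parent is chosen. The killed clone has $f_n=0$. For the survivors, the $f_n$ are independent with means $\varphi_n\in[0,1]$. Put $s_1=\sum\varphi_n$ and $s_2=\sum_{n\neq m}\varphi_n\varphi_m$, so that $s_1^2\leq s_2+s_1$.

Before the iteration, the conditional means of $M$ and $Y$ are $ws_1$ and $w^2(s_2+2s_1)$. After it, the mean of $M$ is $w(1-\frac1N)(s_1+\frac{s_1}{N-1})=ws_1$, and the mean of $Y/w^2$ is
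\[
\Big(1-\frac1N\Big)^2\Big(s_2+\frac{2s_1^2}{N-1}+\frac{2Ns_1}{N-1}\Big)
\leq\Big(1-\frac1N\Big)^2\frac{N+1}{N-1}\,(s_2+2s_1)\leq s_2+2s_1 .
\]
So, given $\cF_l$, the mean of $M$ is constant and that of $Y$ does not increase between iterations $n_l$ and $n_{l'}$. Both variables are bounded and $n_{l'}$ is finite. At iteration $n_l$, the mean of $M$ is $\gamma^N_l(Qf)$, and the mean of $Y$ is at most $\gamma^N_l(Qf)^2+2(p^N_l/N)\gamma^N_l(Qf)$. At iteration $n_{l'}$, $M=\gamma^N_{l'}(f)$.
\end{proof}

By Chebyshev's inequality, for each $\theta>0$ the following implication holds w.h.p.:
\begin{equation}\label{eq:cheb}
\gamma^N_l(Qf)\geq\e^{\theta/\eps}\,p^N_l/N\quad\Longrightarrow\quad\gamma^N_{l'}(f)\geq\tfrac12\gamma^N_l(Qf).
\end{equation}

\begin{Lem}\label{lem:apriori}
For each $\theta>0$, w.h.p.\ $v^\eps$ is within distance $\theta$ of $\cV$, and
\begin{equation}\label{eq:lip}
0\leq v^\eps(l')-v^\eps(l)\leq\Lambda(l'-l)+\theta\qquad\text{for all }l\leq l'.
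\end{equation}
Let $K=\alpha+\Lambda+3$. If $G\subset\cP_l$ is open and contains $\{I\leq K\}\cap\cP_l$, then w.h.p.\ all clones at level $l$ lie in $G$.
\end{Lem}

\begin{proof}
Take a grid of mesh $h<\alpha/\Lambda$. By Lemma~\ref{lem:steer}~b) and \eqref{eq:cheb} with $f=1$, w.h.p.\ each increment of $v^\eps$ on the grid is at most $\Lambda h+\eps\log4$. Since $v^\eps$ is non-decreasing, vanishes at $0$, and $h$ is arbitrarily small, the first claims follow.

Suppose that $\pa X^\eps$ reaches $l$ before $A$, with a truncation outside $G$. Then either it stays in $\{|\xi|\leq1\}$ on $[0,T_K]$, or its restriction to some $[0,T]$ with $T\leq T_K$ belongs to $\cP_l\setminus G$. Both events are closed in $C([0,T_K],\R^d)$, and $I_{T_K}>K$ on both. By the LDP, Lemma~\ref{lem:moment} and Markov's inequality, w.h.p.\ $\gamma^N_l(\cP_l\setminus G)\leq\e^{-(K-1)/\eps}$. This is less than the mass $p^N_l/N\geq\e^{-(\alpha+\Lambda+1)/\eps}$ of a single clone.
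\end{proof}

\subsection{The clones near one trajectory}

The next proposition gives the mass and the genealogy of the clones that follow a given trajectory. The lag in its statement is random.

\begin{Pro}\label{pro:local}
Let $l\in\,]0,1]$, let $\pa x\in\cP_l$ have finite action, and let $\delta>0$. Write $\lambda=\Lag_{v^\eps}(\pa x)$. For every small enough open ball $O\subset\cP_l$ centred at $\pa x$, the following holds w.h.p.
\begin{enumerate}[i)]
\item $\gamma^N_l(O)\leq\e^{-(I(\pa x)-\delta)/\eps}$.
\item The clones in $O$ carry at most $\e^{(\alpha-\lambda+\delta)/\eps}$ distinct labels. In particular, $O$ contains no clone if $\lambda>\alpha+\delta$.
\item $\sum_i\gamma^{N,i}_l(O)^2\leq\e^{-(2I(\pa x)+\alpha-\lambda-\delta)/\eps}$.
\item If $\lambda\leq\alpha-\delta$, then $\gamma^N_l(O)\geq\e^{-(I(\pa x)+\delta)/\eps}$.
\end{enumerate}
\end{Pro}

\begin{proof}
For all but countably many levels in $]0,l[$, the trajectory $\pa x$ exceeds the level immediately after first hitting it. Truncation at such a level is continuous at $\pa x$. Choose $0=l_0<\dots<l_m=l$, with interior levels of this kind and $\Lambda(l_{j+1}-l_j)\leq\delta/8$. Let $t_j=\tau_{l_j}(\pa x)$ for $j<m$, and $t_m=T$. Let $\pa x^j$ be the restriction of $\pa x$ to $[0,t_j]$, and $a_j=I(\pa x^j)$.

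On $[t_j,t_{j+1}]$ we have $I_t-v^\eps(\xi^\ast_t)\leq a_{j+1}-v^\eps(l_j)$. So \eqref{eq:lip} gives, w.h.p.,
\begin{equation}\label{eq:grid}
\max_{j\leq m}\big[a_j-v^\eps(l_j)\big]\geq\lambda-\frac\delta4,\qquad
\max_{j<m}\big[a_{j+1}-v^\eps(l_j)\big]\leq\lambda+\frac\delta4 .
\end{equation}
Below, $\theta>0$ is chosen small after $m$, and $O(\theta)$ denotes a term bounded by $\theta$ times a constant depending only on $m$.

\paragraph{Upper bounds.}
We choose balls $O_j\subset\cP_{l_j}$ centred at $\pa x^j$, in increasing order of $j$, such that for small $\eps$
\begin{equation}\label{eq:up}
\P(\pa X^\eps_0\in O_0)\leq\e^{-(a_0-\theta)/\eps},\qquad
Q\one_{O_{j+1}}\leq\pi_j\one_{O_j},\qquad\pi_j\eqdef\e^{-(a_{j+1}-a_j-\theta)/\eps}.
\end{equation}
This is possible. If $O_{j+1}$ is small, each of its trajectories has its truncation in $O_j$. Its remaining part is uniformly close to $\pa x_{t_j+\cdot}$ on an interval of length almost $t_{j+1}-t_j$. The locally uniform LDP upper bound and lower semi-continuity of the action then give \eqref{eq:up}. Let $O\subset O_m$.

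By Lemma~\ref{lem:moment}, \eqref{eq:up} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:mass}
\gamma^N_{l_j}(O_j)\leq\e^{-(a_j-O(\theta))/\eps},\qquad 0\leq j\leq m .
\end{equation}
The case $j=m$ is i).

The truncation at $l_j$ of a clone in $O$ is one of the clones at level $l_j$. It has the same label and lies in $O_j$. The number of clones in $O_j$ is
\[
N\gamma^N_{l_j}(O_j)/p^N_{l_j}\leq\e^{(\alpha+v^\eps(l_j)-a_j+O(\theta))/\eps}.
\]
Taking the best $j$ in \eqref{eq:grid} proves ii).

For iii), let $\Sigma_j=\sum_i\gamma^{N,i}_{l_j}(O_j)^2$, so that $\Sigma_0=\gamma^N_0(O_0)/N$. Apply Lemma~\ref{lem:moment} to each label and sum:
\[
\E[\Sigma_{j+1}\mid\cF_{l_j}]\leq\pi_j^2\,\Sigma_j+\frac{2p^N_{l_j}}N\,\pi_j\,\gamma^N_{l_j}(O_j).
\]
By the conditional Markov inequality, w.h.p.\ $\Sigma_{j+1}$ is at most $\e^{\theta/\eps}$ times the right-hand side. Iterating and using \eqref{eq:mass},
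\[
\Sigma_m\leq\e^{-(2a_m+\alpha-O(\theta))/\eps}\Big(\e^{a_0/\eps}+\sum_{j<m}\e^{(a_{j+1}-v^\eps(l_j))/\eps}\Big).
\]
Since $a_0\leq\lambda$, item iii) follows from \eqref{eq:grid}.

\paragraph{Lower bound.}
Let $O$ be any open neighbourhood of $\pa x$. Apply Lemma~\ref{lem:steer}~c) with the same starting point and the profile $(1-1/n)\,\xi\circ\pa x$, then climb up to level $l$. For large $n$, the new trajectory lies in $O$. It avoids $A$, reaches $l$ only at its final time, and can be prolonged above $l$ by the climb. Its action, and by \eqref{eq:lip} its lag, exceed those of $\pa x$ by arbitrarily little. So we may assume that $\pa x$ itself has these properties.

We now choose balls $O_j$ centred at $\pa x^j$ in \emph{decreasing} order of $j$, starting from $O_m\subset O$, such that for small $\eps$
\begin{equation}\label{eq:down}
Q\one_{O_{j+1}}\geq\e^{-(a_{j+1}-a_j+\theta)/\eps}\,\one_{O_j}.
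\end{equation}
Indeed, a continuation that stays in a thin tube around $\pa x_{t_j+\cdot}$, until slightly after time $t_{j+1}-t_j$, avoids $A$ and first hits $l_{j+1}$ near that time. The locally uniform LDP lower bound applies to this tube.

If $a_0>\alpha-\delta$, then $\lambda>\alpha-\delta$ and there is nothing to prove. Otherwise $N\gamma^N_0(O_0)$ is binomial with a diverging mean, and w.h.p.\ $\gamma^N_0(O_0)\geq\e^{-(a_0+2\theta)/\eps}$. We claim that w.h.p., on the event $\{\lambda\leq\alpha-\delta\}$,
\[
\gamma^N_{l_j}(O_j)\geq\e^{-(a_j+2(j+1)\theta)/\eps},\qquad0\leq j\leq m .
\]
If this holds for some $j<m$, then \eqref{eq:down} and \eqref{eq:grid} give
\[
\frac{N}{p^N_{l_j}}\,\gamma^N_{l_j}(Q\one_{O_{j+1}})\geq\e^{(\alpha+v^\eps(l_j)-a_{j+1}-O(\theta))/\eps}\geq\e^{\delta/(2\eps)}.
\]
So \eqref{eq:cheb} applies and yields the claim for $j+1$. The case $j=m$ is iv).
\end{proof}

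\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to obtain the bounds with $\delta$ replaced by a fixed multiple of $\delta$. Fix $l\in\,]0,1]$.

\paragraph{No clone survives outside the beam.}
Cover the compact set $\{I\leq K\}\cap\cP_l$ by finitely many balls $O^1,\dots,O^k$ given by Proposition~\ref{pro:local}. By Lemma~\ref{lem:apriori}, w.h.p.\ they contain all the clones. By ii), a ball can be occupied only if its centre satisfies $\Lag_{v^\eps}\leq\alpha+\delta$. Summing i) over the occupied balls,
\[
p^N_l\leq k\,\e^{-(\cT_{\alpha+\delta}v^\eps(l)-\delta)/\eps}.
\]
This is the lower bound of \eqref{eq:main1} at level $l$. For $l=1$, the Cauchy--Schwarz inequality and iii) give
\[
NS^N\leq\frac{Nk}{(p^N_1)^2}\sum_{r=1}^k\sum_i\gamma^{N,i}_1(O^r)^2\leq\e^{(\Loss_{\alpha+\delta}(v^\eps)+2\delta)/\eps},
\]
which is the upper bound of \eqref{eq:main2}.

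\paragraph{The interior of the beam is populated.}
Take a finite $\delta$-net of $\cV$. By Lemma~\ref{lem:apriori}, w.h.p.\ $\|v^\eps-w\|_\infty\leq2\delta$ for some $w$ in the net. For each $w$ in the net with $\cT_{\alpha-3\delta}w(l)$ finite, fix a minimiser $\pa x$. When $\|v^\eps-w\|_\infty\leq2\delta$, \eqref{eq:laglip} gives $\Lag_{v^\eps}(\pa x)\leq\alpha-\delta$. So by iv), w.h.p.,
\[
v^\eps(l)\leq\cT_{\alpha-3\delta}w(l)+\delta\leq\cT_{\alpha-5\delta}v^\eps(l)+\delta .
\]
In the same way, fix for each $w$ a trajectory $\pa x$ attaining $\Loss_{\alpha-3\delta}(w)$ up to $\delta$, if this quantity is finite. By ii), iv) and the Cauchy--Schwarz inequality, w.h.p.\ when $\|v^\eps-w\|_\infty\leq2\delta$,
\[
\sum_i\gamma^{N,i}_1(O)^2\geq\gamma^N_1(O)^2\,\e^{-(\alpha-\lambda+\delta)/\eps}\geq\e^{-(2I(\pa x)+\alpha-\lambda+3\delta)/\eps}.
\]
Thus $\eps\log(NS^N)\geq\lambda-2(I(\pa x)-v^\eps(1))-4\delta$. Using \eqref{eq:laglip} again gives the lower bound of \eqref{eq:main2}.

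\paragraph{Uniformity and limit points.}
We now have \eqref{eq:main1} on any finite grid of levels. It extends to all levels by \eqref{eq:lip} and the monotonicity of $\cT_av^\eps$ in $l$.

Finally, let $\mathcal S_\delta$ be the set of $w\in\cV$ with $\cT_{\alpha+\delta}w-\delta\leq w\leq\cT_{\alpha-\delta}w+\delta$. By \eqref{eq:main1}, \eqref{eq:laglip} and Lemma~\ref{lem:apriori}, w.h.p.\ $v^\eps$ is within distance $\delta$ of $\mathcal S_\delta$. Suppose that $w^n\in\mathcal S_{\delta_n}$, $\delta_n\to0$ and $w^n\to w$. Then $w\in\mathcal S_\delta$ for all $\delta>0$, so $w$ satisfies \eqref{eq:relaxed} by Lemma~\ref{lem:compact}. Compactness of $\cV$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Item 1) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:fixed}. Item 3) follows from 1) and \eqref{eq:laglip}. Write $v=v_\alpha$.

For 2), a trajectory of $\{I\leq K\}\cap\cP_1$ that is not a minimiser has $I>v(1)$ or $\Lag_v>\alpha$. By i) or ii) of Proposition~\ref{pro:local}, it has a neighbourhood containing a vanishing proportion of the clones. Conclude by compactness and Lemma~\ref{lem:apriori}.

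For 4), regularity provides $\pa x^n\in\cP_1$ with $\Lag_v(\pa x^n)<\alpha$ and $I(\pa x^n)\to v(1)$. If $\limsup\Lag_v(\pa x^n)=\alpha$, then $\sup_{a<\alpha}\Loss_a(v)\geq\alpha$. In that case 3) and $S^N\leq1$ give $\eps\log S^N\to0$.

Otherwise a limit point $\pa x$ has $\Lag_v(\pa x)<\alpha$ and $I(\pa x)=v(1)$. Suppose that $\pa y^n\to\pa x$ in $\cP_1$ with $I(\pa y^n)<I(\pa x)$. For $t<T$, the action spent after time $t$ is lower semi-continuous, so $\limsup I_t(\pa y^n)\leq I_t(\pa x)$. This bound is uniform in $t$, because the functions are non-decreasing and $I_t(\pa x)$ is continuous. Hence $\Lag_v(\pa y^n)<\alpha$ for large $n$, which contradicts $I(\pa y^n)<v(1)=\cT_\alpha v(1)$. So $\pa x$ is a local minimiser.
\end{proof}

\subsection{Ties are exceptional}

A trajectory at the edge of the beam is far behind the leaders. We use this to penalise it without changing $v$ near the current level. This restores monotonicity, in a direction that depends on the model.

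\begin{proof}[Proof of Theorem~\ref{th:generic}]
The action of the perturbed model is $I^\rho_t=\int_0^t\rho(\pa x_s)L(\pa x_s,\dot{\pa x}_s)\,\dd s$, with $1\leq\rho\leq2$. The constants $\Lambda$ and $T_K$ can be chosen independently of $\omega=(\omega_n)$.

Fix $\alpha_0>0$ and a grid $l_j=j/m$ with $\Lambda/m\leq\alpha_0/8$. Choose $\eta>0$ such that $\eta'=\|\nabla\xi\|_\infty\,\eta$ satisfies $\eta'\leq1/2$ and $\Lambda\eta'\leq\alpha_0/8$. We also require the following for all $l\in[0,1]$: two points of $\{-1/2\leq\xi\leq l\}$ at distance at most $\eta$ can be joined inside $\{-1\leq\xi\leq l\}$ with action at most $\alpha_0/8$. This holds for small $\eta$. One moves a distance $O(\eta)$ along $-\nabla\xi$, then along a segment, then back up, and by ellipticity the action per unit length is bounded.

Fix $\alpha\geq\alpha_0$. For given $\omega$, write $v$ for the solution $v_\alpha$ of the corresponding model. Call a trajectory \emph{admissible} if $\Lag_v\leq\alpha$, and \emph{strict} if $\Lag_v<\alpha$. Call a time \emph{binding} if $I^\rho_t-v(\xi^\ast_t)=\alpha$. A \emph{box} is a product of a rational open ball of $\R^d$ and an interval $]-\infty,q[$ with $q$ rational. A trajectory \emph{hits} a box if $(\pa x_T,I^\rho(\pa x))$ belongs to it. For $1\leq j\leq m$, consider the property
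\[
(R_j):\quad\text{every box hit by an admissible element of $\cP_{l_j}$ is hit by a strict one,}
\]
and let $(R_0)$ be true by convention.

\paragraph{Step 1: gluing.}
\emph{Assume $(R_j)$. Let $l\geq l_j$, and let $\pa x\in\cP_l$ be admissible with no binding time in $[\tau_{l_j},T]$. Then every box hit by $\pa x$ is hit by a strict element of $\cP_l$.}

This is obvious for $j=0$. Otherwise put $s=\tau_{l_j}(\pa x)$. By $(R_j)$, there are strict $\pa y^n\in\cP_{l_j}$ whose endpoints tend to $\pa x_s$, with $\limsup I^\rho(\pa y^n)\leq I^\rho_s(\pa x)$. Continue them by Lemma~\ref{lem:steer}~c), with the profile $\xi\circ\pa x$ on $[s,T]$. The constraint on $\pa x$ has a uniform margin on $[s,T]$. So for large $n$ the concatenations are strict and hit the box.

If $(R_j)$ holds for all $j$, then $\alpha$ is regular. Indeed, a minimiser for a level $l\in[l_j,l_{j+1}]$ has action at most $v(l_j)+\alpha_0/8$. It therefore has no binding time from $\tau_{l_j}$ on, and Step 1 gives $\cT_{\alpha-}v(l)=v(l)$.

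\paragraph{Step 2: a monotone direction.}
Fix $j<m$. Let $\cK\subset\R^d$ be the union of the ranges of all minimisers of $\cT_\alpha v(l)$, for $l\leq l_{j+1}$. It is compact by Lemma~\ref{lem:compact}. Say that $\chi_n$ is \emph{adapted} if its zero set contains $\cK$ and lies within distance $\eta$ of $\cK$. Some $\chi_n$ is always adapted.

\emph{Assume that for the model $\rho$ the property $(R_j)$ holds, $\chi_n$ is adapted, and a box $\mathsf B$ is hit by no strict element of $\cP_{l_{j+1}}$. Let $\rho'$ be obtained by increasing $\omega_n$. Then for the model $\rho'$, no admissible element of $\cP_{l_{j+1}}$ hits $\mathsf B$.}

We have $I^{\rho'}_t\geq I^\rho_t$, with equality along the minimisers that define $\cK$. So $v$ solves the beam equation of $\rho'$ on $[0,l_{j+1}]$. By uniqueness, the two models have the same solution there.

Suppose that $\pa x\in\cP_{l_{j+1}}$ is admissible and hits $\mathsf B$ for $\rho'$. Then the same holds for $\rho$, and from now on we work in the model $\rho$. By Step 1, $\pa x$ has a binding time $t\geq\tau_{l_j}$. Note that $t>0$, since $I^\rho_0=0$.

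Motion at zero cost strictly decreases $\xi$. This has two consequences. First, $\xi(\pa x_t)=\xi^\ast_t$. Otherwise $\pa x$ would later have to return to the level $\xi^\ast_t$, at a positive cost, and would violate the constraint. Second, $\pa x$ then spends positive action on every interval $[t',t]$ with $t'<t$. But admissibility for $\rho'$ at the binding time forces $\int_0^t\chi_n(\pa x_s)L(\pa x_s,\dot{\pa x}_s)\,\dd s=0$. Hence $\chi_n(\pa x_t)=0$.

So some minimiser $\pa y$, for a level at most $l_{j+1}$, passes within distance $\eta$ of $\pa x_t$. Build $\pa x'\in\cP_{l_{j+1}}$ as follows: follow $\pa y$ up to that point, join $\pa x_t$ with action at most $\alpha_0/8$, and then follow $\pa x$. Until it reaches $\pa x_t$, its action is at most
\[
v(l_{j+1})+\alpha_0/8\leq v(l_j)+\alpha_0/4 .
\]
During this period, its lag is therefore at most $3\alpha_0/8$ at any time when its running level is at least $l_j-\eta'$. This covers the joining piece, and all times after it first hits $l_j$. At the other times of this period it follows $\pa y$, which is admissible. From $\pa x_t$ on, its running level is at least that of $\pa x$. Its action is smaller than that of $\pa x$ by at least $3\alpha/4$, because $I^\rho_t(\pa x)\geq v(l_j)+\alpha$.

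Thus $\pa x'$ is admissible, has no binding time from $\tau_{l_j}(\pa x')$ on, and hits $\mathsf B$. By Step 1, a strict trajectory hits $\mathsf B$, which is a contradiction.

\paragraph{Step 3: integration.}
We first check that the events involved are Borel in $(\omega,\alpha)$. The map $(\omega,\alpha,w)\mapsto\cT_\alpha w(l)$ is lower semi-continuous, by Lemma~\ref{lem:compact} and the uniform continuity of $\rho$ in $\omega$. The construction in Lemma~\ref{lem:fixed}, with step $1/m$, then shows that $v$ is a Borel function of $(\omega,\alpha)$. In the variables $(\omega,\alpha,v)$, being hit by a strict trajectory is an open condition. Being hit by an admissible one is a countable union of closed conditions. The set $\cK$ is locally bounded and has a closed graph, so it is a Borel function with values in compact sets.

For fixed $\alpha$, let $E(j,\mathsf B,n)$ be the set of $\omega$ such that $(R_j)$ holds, $\chi_n$ is adapted, and $\mathsf B$ is hit by an admissible element of $\cP_{l_{j+1}}$ but by no strict one. By Step 2, this set has at most one point on each line parallel to the $n$-th axis. By Fubini's theorem it has probability zero. The countable union of these sets over $(\mathsf B,n)$ contains the event that $(R_j)$ holds and $(R_{j+1})$ fails. So almost surely all the $(R_j)$ hold. Applying Fubini's theorem in $(\omega,\alpha)$, almost surely almost every $\alpha\geq\alpha_0$ is regular. Let $\alpha_0\to0$ along a sequence.
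\end{proof}

\subsection{A diffusion with prescribed bias}

\begin{proof}[Proof of Theorem~\ref{th:example}]
We build $n+1$ channels and three stages. The first stage lets through the channels $j$ with $\alpha_j<\alpha$. In the second, the last of these eliminates the others. The third sets the final costs.

For $k=1,2,3$, let $\phi_k$ be smooth and non-decreasing, equal to $0$ below $(k-1)/3$ and to $1$ above $k/3$. Put $\beta_n=0$ and
\[
H_j(l)=l+\alpha_j\phi_1(l)+3\alpha_n(n-j)\,\phi_2(l)+c_j\phi_3(l),\qquad0\leq j\leq n .
\]
The constants $c_j\geq0$ are chosen so that $H_j(1)=C+\beta_j$ for a large $C$. Take the model \eqref{eq:model}, with $Y_0=0$ and $Z_0$ uniform on $\{0,\dots,n\}$. Choose $g\geq1$ smooth, bounded with bounded derivatives, such that $g(l,z)=H_j'(l)$ when $|z-j|\leq1/3$.

The constants $\Lambda$ and $T_K$ do not depend on $\varsigma$. With $K=\Lambda+\alpha_n$, choose $\varsigma>0$ so that $\varsigma\sqrt{2KT_K}<1/3$. A trajectory of $\cP$ with action at most $K$ then stays in its initial channel $\{|z-j|\leq1/3\}$, and \eqref{eq:excess} holds for it with $H_j$. This covers every trajectory relevant to $u$, and every trajectory with lag at most $\alpha_n$ for some element of $\cV$. In particular $u=\min_jH_j$ and $u(1)=C$.

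Let $\alpha\in\,]\alpha_i,\alpha_{i+1}[$ with $i<n$, and define
\[
v=\min_{j\leq i}H_j\ \text{ on }[0,2/3],\qquad v=H_i\ \text{ on }[2/3,1].
\]
We check that $\cT_av=v$ for every $a\in\,]\alpha_i,\alpha_{i+1}[$.
\begin{itemize}
\item On $[0,1/3]$ we have $v=H_0=u$. At level $1/3$, a channel $j>i$ has lag at least $\alpha_j>a$, and is lost.
\item Let $j\leq i$ attain the minimum at a level $l\leq2/3$. On $[0,l]$ we have $H_j-H_k\leq\alpha_j$ for $k<j$. For $j<k\leq i$ we have $H_j-H_k\leq0$, because this difference is non-positive on $[0,1/3]$, non-decreasing on $[1/3,2/3]$, and non-positive at $l$. So channel $j$ reaches $l$ with action $v(l)$ and lag at most $\alpha_j<a$.
\item At level $2/3$, a channel $j<i$ has lag at least $H_j-H_i\geq2\alpha_n>a$, and is lost. Only channel $i$ continues, and its least lag is $\alpha_i$.
\end{itemize}
Hence $v_\alpha=v$, the exponent $\alpha$ is regular, and $v_\alpha(1)-u(1)=\beta_i$.

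By \eqref{eq:excess}, a trajectory of $\cP_1$ in channel $i$ with action $v(1)+s$ has $s\geq0$ and lag at most $\alpha_i+s$. So $\Loss_a(v)=\alpha_i$ for all $a\in\,]\alpha_i,\alpha_{i+1}[$. Items 1) and 3) of Corollary~\ref{cor:regular} give the two limits.

Finally, $H_n-H_j\leq\alpha_n$ on $[0,2/3]$. On $[2/3,1]$ this difference is affine in $\phi_3$ and non-positive at both ends. The optimal trajectory in channel $n$ therefore has action $u(1)$ and $\Lag_u\leq\alpha_n$. The case $\alpha>\alpha_n$ follows from \eqref{eq:suff}.
\end{proof}

\end{document}
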